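\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,times,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Rem}[Th]{Remark}

\newcommand{\Span}{\operatorname{span}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\xs}{x_\star}
\newcommand{\ipq}[2]{\langle #1,\, #2\rangle_Q}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Quadratic minimization: from biorthogonality to the adaptive Heavy-ball method in one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goujaud, Taylor and Dieuleveut showed that, on a convex quadratic function, minimizing a polynomially weighted error over the span of past gradients produces a Heavy-ball method with explicit adaptive parameters. For the Euclidean error, this method uses Polyak step-sizes. Their proof goes through orthogonal polynomials.

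We prove the full theorem from a single identity, which expands the current gradient in differences of iterates. The identity itself shows that at most two of its terms are nonzero, and these two terms give the Heavy-ball update together with its parameters. The proof needs no orthogonal polynomials, Krylov subspaces or conjugate directions, and no inductive verification of the recursion. It covers singular Hessians and shows that no denominator vanishes before a minimizer is reached.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $H\succcurlyeq 0$ be a symmetric $d\times d$ matrix, possibly singular. We study the problem
\begin{equation}
    \min_{x\in\mathbb{R}^d} \left\{ f(x)\triangleq \tfrac12 \langle x-\xs,\, H(x-\xs)\rangle + f_\star \right\}.
\end{equation}
Starting from $x_0\in\mathbb{R}^d$, an ideal first-order method would move as close to $\xs$ as the observed gradients allow:
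\begin{equation}\label{eq:projection}
    x_{t+1} = \argmin_x \left\{ \|x-\xs\|^2 \ \text{ s.t. }\ x\in x_0+\Span\{\nabla f(x_0),\ldots,\nabla f(x_t)\} \right\}.
\end{equation}
\citet{gtd} found that this can be done without knowing $\xs$ and without storing all the gradients. It suffices to know $f_\star$ and to run the Heavy-ball recursion \citep{polyak64}
\begin{equation}\label{eq:hb}
    x_{t+1} = x_t - (1+m_t)\, h_t \nabla f(x_t) + m_t (x_t-x_{t-1}),
\end{equation}
where $h_t$ is twice the step-size of \citet{polyak87}.

\begin{Th}[{\citealp[Theorem 1.1]{gtd}}]\label{thm:polyak}
    As long as $\nabla f(x_t)\neq 0$, the iterates of~\eqref{eq:projection} satisfy~\eqref{eq:hb} with $h_t = 2(f(x_t)-f_\star)/\|\nabla f(x_t)\|^2$, with $m_0=0$ and, for $t\geq1$,
    \[
        m_t = \frac{-(f(x_t)-f_\star)\langle \nabla f(x_t), \nabla f(x_{t-1})\rangle}{(f(x_{t-1})-f_\star)\|\nabla f(x_t)\|^2 + (f(x_t)-f_\star)\langle \nabla f(x_t), \nabla f(x_{t-1})\rangle}.
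    \]
\end{Th}

Their main theorem treats, for any polynomial $Q$ that is positive on $\mathbb{R}_{>0}$, the more general scheme
\begin{equation}\label{eq:qmin}
    x_{t+1} = \argmin_x \left\{ \langle x-\xs,\, Q(H)(x-\xs)\rangle \ \text{ s.t. }\ x\in x_0+\Span\{\nabla f(x_0),\ldots,\nabla f(x_t)\} \right\}.
\end{equation}
The choices $Q=1$, $Q=X$ and $Q=X^2$ give~\eqref{eq:projection}, the conjugate gradient (CG) method and the minimal residual method. This note gives a simpler proof of that theorem, which is restated as Theorem~\ref{thm:main}.

\paragraph{Notations.}
We write $e_t\triangleq x_t-\xs$ for the errors and $g_t\triangleq\nabla f(x_t)=He_t$ for the gradients. We set $V_t\triangleq\Span\{g_0,\ldots,g_{t-1}\}$, with $V_0=\{0\}$, and $x_{-1}\triangleq x_0$. Orthogonality refers to the symmetric bilinear form $\ipq{u}{v}\triangleq\langle u,\,Q(H)v\rangle$.

\subsection{Preliminary material}

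\paragraph{Symmetry and positivity.}
In an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_k\geq0$, we have $\ipq{u}{v}=\sum_k Q(\lambda_k)u_kv_k$, and $Q(\lambda_k)>0$ whenever $\lambda_k\neq0$. Hence, for all $u,v\in\mathbb{R}^d$,
\begin{gather}
    \ipq{Hu}{v}=\ipq{Hv}{u}, \label{eq:sym}\\
    Hu\neq0 \quad\Longrightarrow\quad \ipq{Hu}{u}>0 \ \text{ and }\ \ipq{Hu}{Hu}>0. \label{eq:pos}
\end{gather}
In particular, $\ipq{\cdot}{\cdot}$ is an inner product on the range of $H$, which contains every $V_t$. The proof needs no other preparation.

\paragraph{Contributions.}
The theorem is due to \citet{gtd}, and our contribution is its proof. We expand $g_t$ in the vectors $x_i-x_{t+1}$, $i\leq t$, which join the \emph{next} iterate to the earlier ones. Up to scaling, these vectors form the basis dual to $g_0,\ldots,g_t$, so the coefficients are known without solving any equation. The last two coefficients are exactly the quantities $b_t$ and $1/h_t$ of Theorem~\ref{thm:main}, and the expansion itself shows that the others vanish.

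\subsection{Related works}\label{sec:related}

CG is due to \citet{hs}, and its three-term form appears in \citet{egrs}. \citet{fridman} minimized the Euclidean error, and \citet{ams} classify CG methods for general inner products. We know of three routes to Theorem~\ref{thm:main}. Like ours, they all rest on some form of the classical orthogonality relation~\eqref{eq:biorth} below, so we compare the work they need in addition to it.

\paragraph{Orthogonal polynomials.}
\citet{gtd} encode the iterates by polynomials and the objective by a spectral measure. They change the measure to obtain an orthogonal family, invoke its three-term recurrence, solve for the coefficients and translate back to iterates. Our proof works with the iterates throughout and has none of these steps.

\paragraph{Verification by induction.}
One can instead start from the three-term recursion and prove orthogonality by induction, as in \citet{cgo}. The recursion must then be known in advance. Each inductive step treats the indices $t$, $t-1$ and $i\leq t-2$ separately, and must also show that the next iterate exists. In our proof, all iterates exist and satisfy~\eqref{eq:biorth} from the outset, and a single check, uniform in the index, gives the expansion.

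\paragraph{Direct derivations.}
The closest work, and the simplest derivation we know of, is that of \citet{ek}, written for $Q=X$ and $H\succ0$. They too start from minimization over the span of gradients and avoid Krylov subspaces. They show that the steps are nonzero and conjugate, expand each \emph{step in the gradients}, compare two consecutive expansions, and derive the step length separately. This yields the usual form of CG. To reach Theorem~\ref{thm:main}, one must still change the inner product and convert the coefficients into $h_t$ and $m_t$. We expand in the opposite direction, which removes the conjugacy argument, the line search and the conversion.

\medskip
The idea that symmetry truncates a long expansion goes back to \citet{lanczos}; see \citet{eijkhout} for a matrix account of its role in CG. Our truncation step is an instance of this idea. For $Q=X$, the resulting relation~\eqref{eq:band} is also stated by \citet{liu}, who deduce it from the CG recursion. For $Q=1$, \citet{pletnev} orthogonalizes each gradient against past steps, and proves by induction on Krylov subspaces that the full-memory version of his method is optimal.

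\section{Main theorem}\label{sec:main}

The statement below makes explicit the first iteration and what happens once a minimizer is reached.

\begin{Th}[Main; {\citealp[Theorem 2.1]{gtd}}]\label{thm:main}
    Let $H\succcurlyeq0$, let $x_0\in\mathbb{R}^d$, and let $Q$ be a polynomial that is positive on $\mathbb{R}_{>0}$. For every $t\geq0$, problem~\eqref{eq:qmin} has a unique solution $x_{t+1}$. If $\nabla f(x_t)=0$, then $x_{t+1}=x_t$. Otherwise,
    \[
        x_{t+1} = x_t - (1+m_t)\, h_t \nabla f(x_t) + m_t (x_t-x_{t-1}),
    \]
    where $b_0=0$ and
    \begin{equation}\label{eq:parameters}
        h_t = \frac{\langle e_t,\, HQ(H)e_t\rangle}{\langle e_t,\, H^2Q(H)e_t\rangle},\qquad
        m_t = \frac{-b_th_t}{1+b_th_t},\qquad
        b_t = \frac{\langle e_t,\, H^2Q(H)e_{t-1}\rangle}{\langle e_{t-1},\, HQ(H)e_{t-1}\rangle}\quad(t\geq1),
    \end{equation}
    and none of these denominators is zero.
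\end{Th}

Theorem~\ref{thm:polyak} is the case $Q=1$. Indeed, $\langle e_t,He_t\rangle=2(f(x_t)-f_\star)$, so~\eqref{eq:parameters} gives
\[
    h_t=\frac{2(f(x_t)-f_\star)}{\|g_t\|^2}
    \qquad\text{and, for } t\geq1,\qquad
    b_th_t=\frac{(f(x_t)-f_\star)\langle g_t,g_{t-1}\rangle}{(f(x_{t-1})-f_\star)\|g_t\|^2}.
\]

\noindent\textit{Proof of Theorem~\ref{thm:main}.}

\paragraph{From optimality to biorthogonality.}
By~\eqref{eq:pos}, the objective of~\eqref{eq:qmin} is a strictly convex quadratic on each $x_0+V_j$. It thus has a unique minimizer $x_j$ there, and $\ipq{g_i}{e_j}=0$ for $i<j$. By~\eqref{eq:sym}, this product is symmetric in $i$ and $j$, so
\begin{equation}\label{eq:biorth}
    \ipq{g_i}{e_j}=0\qquad\text{for all } i\neq j.
\end{equation}
If $g_t=0$, then $V_{t+1}=V_t$ and the sequence stays at $x_t$. From now on, let $g_t\neq0$. Then every $g_i$ with $i\leq t$ is nonzero, and $\ipq{g_i}{e_i}>0$ by~\eqref{eq:pos}.

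\paragraph{From biorthogonality to an expansion of the gradient.}
We claim that
\begin{equation}\label{eq:key}
    \boxed{\; g_t=\sum_{i=0}^{t}\frac{\ipq{g_t}{g_i}}{\ipq{g_i}{e_i}}\,(x_i-x_{t+1}). \;}
\end{equation}
Both sides lie in $V_{t+1}$. Since $x_i-x_{t+1}=e_i-e_{t+1}$, relation~\eqref{eq:biorth} shows that they have the same product with each of $g_0,\ldots,g_t$. These vectors span $V_{t+1}$, on which $\ipq{\cdot}{\cdot}$ is an inner product, so the two sides are equal.

\paragraph{From the expansion to the Heavy-ball method.}
For each $i\leq t$, identity~\eqref{eq:key} at index $i$ writes $g_i$ as a combination of $e_0,\ldots,e_{i+1}$. Hence, by~\eqref{eq:biorth},
\begin{equation}\label{eq:band}
    \ipq{g_t}{g_i}=0\qquad\text{for } i\leq t-2.
\end{equation}
Only the terms $i=t$ and (if $t\geq 1$) $i=t-1$ remain in~\eqref{eq:key}. Their coefficients are $1/h_t$ and $b_t$ by definition, so
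\begin{equation}\label{eq:two}
    h_tg_t=(x_t-x_{t+1})+b_th_t\,(x_{t-1}-x_{t+1}).
\end{equation}
If $b_th_t$ were $-1$, then $h_tg_t=x_t-x_{t-1}\in V_t$ would be orthogonal to $e_t$, whereas $h_t\ipq{g_t}{e_t}>0$. We may therefore solve~\eqref{eq:two} for $x_{t+1}$:
\[
    x_{t+1}=x_t-\frac{h_t}{1+b_th_t}\,g_t-\frac{b_th_t}{1+b_th_t}\,(x_t-x_{t-1}).
\]
This is the announced update, since $1+m_t=1/(1+b_th_t)$. \hfill$\blacksquare$

\medskip
The next two remarks record consequences of the same relations.

\begin{Rem}[Finite termination and instance optimality]
    By~\eqref{eq:pos} and~\eqref{eq:biorth}, the nonzero gradients are linearly independent. A minimizer of $f$ is therefore reached within $\operatorname{rank}H$ iterations. Next, \eqref{eq:key} shows that $x_0+V_t$ is the affine hull of $x_0,\ldots,x_t$, so the affine map $\nabla f$ sends it into $V_{t+1}$. By induction, any sequence with $z_0=x_0$ and $z_{t+1}\in x_0+\Span\{\nabla f(z_0),\ldots,\nabla f(z_t)\}$ satisfies $z_t\in x_0+V_t$. Hence $\ipq{z_t-\xs}{z_t-\xs}\geq\ipq{e_t}{e_t}$ for all $t$.
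\end{Rem}

\begin{Rem}[Geometry of the parameters]\label{rem:triangle}
    Let $t\geq1$ with $g_t\neq0$, and set $s_i\triangleq x_{i+1}-x_i$. The steps $s_{t-1}$ and $s_t$ are nonzero, because $\ipq{g_i}{s_i}=-\ipq{g_i}{e_i}<0$ for $i\leq t$. By~\eqref{eq:biorth}, $s_t=e_{t+1}-e_t$ is orthogonal to $s_{t-1}\in V_t$, and $g_t$ is orthogonal to $s_t+s_{t-1}=e_{t+1}-e_{t-1}$. Taking the product of $s_t-m_ts_{t-1}=-(1+m_t)h_tg_t$ with $s_t+s_{t-1}$, and rearranging~\eqref{eq:hb}, we get respectively
    \[
        m_t=\frac{\ipq{s_t}{s_t}}{\ipq{s_{t-1}}{s_{t-1}}}>0
        \qquad\text{and}\qquad
        x_t-h_tg_t=\frac{x_{t+1}+m_tx_{t-1}}{1+m_t}.
    \]
    Thus the triangle $x_{t-1}x_tx_{t+1}$ has a right angle at $x_t$, and the plain gradient step $x_t-h_tg_t$ lands on the foot of the altitude from $x_t$. For $Q=X$, the alignment of this point with $x_{t-1}$ and $x_{t+1}$ is the method of parallel tangents of \citet{partan}.
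\end{Rem}

\section{Numerical example}

The following instance can be checked by hand and plays no role in the proof. Take $H=\operatorname{diag}(1,2,3)$, $\xs=0$, $Q=1$ and $x_0=(1,1,1)$. The recursion of Theorem~\ref{thm:main} gives:
\begin{center}
    \begin{tabular}{cccccc}
        \toprule
        $t$ & $x_t$ & $g_t$ & $h_t$ & $b_t$ & $m_t$\\
        \midrule
        $0$ & $(1,1,1)$ & $(1,2,3)$ & $3/7$ & $0$ & $0$\\
        $1$ & $(4,1,-2)/7$ & $(4,2,-6)/7$ & $15/28$ & $-5/21$ & $25/171$\\
        $2$ & $(3,-3,1)/19$ & $(3,-6,3)/19$ & $5/9$ & $-21/95$ & $7/50$\\
        $3$ & $(0,0,0)$ & $(0,0,0)$ & & & \\
        \bottomrule
    \end{tabular}
\end{center}
Truncation first occurs at $t=2$. There $\langle g_2,g_0\rangle=0$, and~\eqref{eq:key} reads $g_2=\frac95(x_2-x_3)-\frac{21}{95}(x_1-x_3)$. The squared step lengths are $18/7$, $50/133$ and $1/19$. Their successive ratios are $m_1$ and $m_2$, as Remark~\ref{rem:triangle} predicts.

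\section{Concluding remarks and discussion}

The adaptive Heavy-ball update is the expansion~\eqref{eq:key} of the gradient, solved for the next iterate. This explains the parametrization by $(1+m_t)h_t$ advocated by \citet{gtd}: the number $1/h_t$ is a coefficient of the expansion, and the factor $1+m_t$ appears only in the final division.

The proof also shows where the quadratic structure matters. For scheme~\eqref{eq:projection} on any differentiable convex function with a minimizer $\xs$, the half $i<j$ of~\eqref{eq:biorth} still holds. We used that $f$ is quadratic only to get the other half, and to replace $\langle g_t,e_t\rangle$ by $2(f(x_t)-f_\star)$.

Finally, all statements here assume exact arithmetic. \citet{pletnev} reports experiments in which $\|x_t-\xs\|$ does not decrease monotonically along the method of Theorem~\ref{thm:polyak}. The theorem rules this out in exact arithmetic, since the feasible sets in~\eqref{eq:projection} are nested. We have not studied the effect of rounding errors.

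\end{document}
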